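\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title[The limits of the $\ell_1$ tail minimization]{Almost everywhere recovery and the limits of the $\ell_1$ tail minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Li and Mondo showed that a full-spark matrix with $m$ rows determines almost every $s$-sparse vector when $\frac m2<s<m$, and that real basis pursuit misses a set of infinite measure. They proposed the $\ell_1$ tail minimization for this range. We ask whether tail minimization passes the test that basis pursuit fails, and we find that it does not. For every real full-spark matrix and $\frac m2<s<m$, it recovers almost every vector of an $s$-sparse plane only if basis pursuit already recovers the whole plane. It also fails on an open cone for almost every complex matrix. For real Gaussian matrices with $N/m$ above an absolute constant, it recovers a $\pm1$ signal with probability tending to $0$ throughout the range $\frac m2\le s<m$, however many iterations are allowed. Near the spark, the same holds for every ratio $N/m>1$ and a wide class of random signals.
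\end{abstract}
\maketitle

\section{Introduction}

In compressed sensing one observes $b=Ax$, where $A\in\K^{m\times N}$, $\K=\R$ or $\C$, and $m<N$. The unknown $x$ is $s$-sparse, that is, it has at most $s$ non-zero entries. The two basic decoders are
\begin{equation}
(\ell_0):\quad \min_z\|z\|_0\quad\text{subject to}\quad Az=b
\end{equation}
and its convex substitute, \emph{basis pursuit},
\begin{equation}
(\ell_1):\quad \min_z\|z\|_1\quad\text{subject to}\quad Az=b.
\end{equation}
See, e.g., \cite{FR} for the general theory. No decoder recovers all $s$-sparse vectors once $s>m/2$.

\medskip

Lai, Li and Mondo \cite{LLM} examined the range $m/2<s<m$ in terms of Lebesgue measure. They proved that, for full-spark $A$, problem $(\ell_0)$ recovers almost every vector of each $s$-sparse coordinate plane. They also proved that, for real $A$, basis pursuit fails on a set of infinite measure in some plane, and they left the complex case open. On numerical evidence they concluded that the following procedure can recover signals in this range. Call $T$ a \emph{leading set} of $z$ if it indexes $s$ entries of $z$ of largest modulus.

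\medskip
\noindent\textbf{Tail minimization algorithm}
\begin{enumerate}
\item Let $x^1$ be a solution of $(\ell_1)$.
\item For $k\ge1$, take a leading set $T_k$ of $x^k$, and let $x^{k+1}$ solve
\begin{equation}\label{tail}
\min_z\|z_{T^c}\|_1\quad\text{subject to}\quad Az=b
\end{equation}
with $T=T_k$.
\end{enumerate}
We place no limit on the number of iterations. The algorithm \emph{recovers} $x$ if every run on $b=Ax$, however ties are resolved, has $x^k=x$ for some $k$.

\medskip

The scheme belongs to the iterative support detection framework of Wang and Yin \cite{WY}. It is also alternating minimization for the trimmed lasso \cite{BCM}. Recovery conditions for a single problem \eqref{tail} are given in \cite{WY} and \cite{HL}. A related two-step method provably improves the threshold of basis pursuit for many random signals \cite{KXAH}, while the experiments on reweighting in \cite{CWB} show no such gain for $\pm1$ signals. The negative result closest to ours is due to Davies and Gribonval \cite{DG}. They construct special matrices with $N=m+1$ on which reweighted $\ell_1$ methods fail together with basis pursuit.

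\subsection*{Theoretical contribution}
We put to tail minimization the question that \cite{LLM} puts to $(\ell_0)$ and $(\ell_1)$. \emph{When $s>m/2$, does it recover almost every $s$-sparse vector, or at least a typical one?}

For real full-spark matrices, it recovers almost every vector on exactly the same planes as basis pursuit (Theorem \ref{equiv}). It fails on an open cone in some plane for every such matrix, and for almost every complex matrix (Theorem \ref{pairs}). We also settle the question of \cite{LLM} on complex basis pursuit: their failure theorem extends to $\C$ with exactly one exceptional family (Proposition \ref{complexBP}).

For typical vectors and real Gaussian matrices, we prove that recovery has probability tending to $0$ near the spark, for amplitude laws with little mass near $0$. For $\pm1$ signals and large $N/m$ this holds on the whole range $m/2\le s<m$ (Theorem \ref{random}). The reason is that the algorithm can only decrease the tail, and its first two steps already bring the tail below a barrier that surrounds $x$. Barriers of this kind are familiar from the overlap gap analysis of sparse regression by Gamarnik and Zadik \cite{GZ}. The main work is to locate the actual iterates, which we do through an exact formula for the conditional law of the basis pursuit solution (Proposition \ref{law}).

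\medskip

Section 2 treats recovery almost everywhere, and Section 3 treats random tests.

\section{Failure of Almost Everywhere Recovery}

The \emph{spark} of $A$ is the least number of non-zero entries in a non-zero vector of $\ker A$. The matrix is \emph{full-spark} if $\spark(A)=m+1$. We write $a_i$ for its columns, $A_T$ for the submatrix indexed by $T$, and $H_S$ for the plane of vectors supported in $S$. The \emph{tail} of $z$ is
\[
\sigma_s(z)=\min_{|T|=s}\|z_{T^c}\|_1 .
\]
Every $x\in H_S$ is the unique solution of $(\ell_1)$ if and only if the null space property holds \cite[Theorem 4.4]{FR}:
\begin{equation}\label{nsp}
\|v_S\|_1<\|v_{S^c}\|_1\quad\text{for all }v\in\ker A\setminus\{0\}.
\end{equation}

\begin{theorem}\label{equiv}
Let $A\in\K^{m\times N}$ and $|S|=s<\spark(A)$. Assume either that $\K=\R$ and $s>m/2$, or that $\K=\C$, $s>2m/3$ and solutions of $(\ell_1)$ are always unique. Then the following are equivalent.
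\begin{enumerate}
\item Tail minimization recovers almost every $x\in H_S$.
\item Basis pursuit recovers every $x\in H_S$.
\end{enumerate}
If they do not hold, tail minimization fails on a non-empty open cone in $H_S$. When solutions of $(\ell_1)$ are always unique, every run fails on this cone.
\end{theorem}

The uniqueness assumption holds for almost every matrix, as we shall see below. The proof uses two lemmas, in both of which $s<\spark(A)$.

\begin{lemma}\label{path}
Every point $z$ of the polygonal path through $x^k,x^{k+1},\dots$ satisfies $Az=b$ and $\sigma_s(z)\le\sigma_s(x^k)$. If $x^k$ is $s$-sparse, then all later iterates equal $x^k$.
\end{lemma}

\begin{proof}
For $z$ on the segment $[x^j,x^{j+1}]$, convexity and the choice of $x^{j+1}$ give
$\sigma_s(z)\le\|z_{T_j^c}\|_1\le\|x^j_{T_j^c}\|_1=\sigma_s(x^j)$.
The first claim follows by induction. If $\sigma_s(x^k)=0$, then $x^k$ and $x^{k+1}$ are both supported in $T_k$, and $A_{T_k}$ is injective.
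\end{proof}

\begin{lemma}\label{trap}
Let $x^*\ne y$ be $s$-sparse with $Ax^*=Ay$. There are neighborhoods $\mathcal U$ of $x^*$ and $\mathcal V$ of $y$ with the following property. If $x\in\mathcal U$ is $s$-sparse and a run on $Ax$ has an iterate in $\mathcal V$, then this run never reaches $x$.
\end{lemma}

\begin{proof}
The continuous function $g(z)=\|Az-Ay\|_2+\sigma_s(z)$ has finitely many zeros, since each support carries at most one. Choose $r>0$ so that $y$ is the only zero within distance $2r$ of $y$. Let $c>0$ be the minimum of $g$ on the sphere $\|z-y\|_2=r$. If $x$ is close to $x^*$ and $x^k$ is close to $y$, then $x$ lies outside this sphere, $x^k$ lies inside, and $g(x^k)<c$. By Lemma \ref{path}, the rest of the path has $g<c$ and stays inside. By the same lemma, no earlier iterate was $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
If (2) holds, then $x^1=x$, so (1) holds. Suppose that \eqref{nsp} fails. The convex set
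\[
\Pi=\{v\in\ker A:\|v_{S^c}\|_1\le1\}
\]
is compact because $A_S$ is injective. The convex function $\|v_S\|_1$ attains its maximum $\gamma\ge1$ over $\Pi$ at an extreme point $v$, and $\|v_{S^c}\|_1=1$. Put $x^*=v_S$ and $y=-v_{S^c}$. Then $Ax^*=Ay$ and $x^*\ne y$.

We claim that $y$ is $s$-sparse. Let $Y=\supp y$ and $n=\dim_\R\K$. The requirements
\[
\sum_{i\in Y}t_iv_ia_i\in\ran A_S,\qquad \sum_{i\in Y}t_i|v_i|=0
\]
are at most $n(m-s)+1$ real linear conditions on $t\in\R^Y$. A non-zero solution gives $w\in\ker A$, supported in $S\cup Y$, with $w_i=t_iv_i$ on $Y$. Then $v\pm\theta w\in\Pi$ for small $\theta>0$, contradicting extremality. Hence $|Y|\le n(m-s)+1\le s$.

Next, $y$ solves $(\ell_1)$ for $b=Ax^*$. Indeed, every $w\in\ker A$ has $\|w_S\|_1\le\gamma\|w_{S^c}\|_1$, so
\[
\|x^*-w\|_1=\|v_S-w_S\|_1+\|w_{S^c}\|_1
\ge\frac{\|v_S-w_S\|_1+\|w_S\|_1}{\gamma}\ge1=\|y\|_1 .
\]

For $x\in H_S$ near $x^*$, problem $(\ell_1)$ with $b=Ax$ has a solution near $y$. Over $\R$ this holds because the solution set of a linear program is Lipschitz in the right-hand side for the Hausdorff distance \cite{MS}. When solutions are unique, it follows over either field from compactness and the continuity of the optimal value. By Lemma \ref{trap}, a run starting from this solution never reaches $x$. Runs scale with $x$, so we obtain an open cone.
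\end{proof}

If we ask only for some bad plane, the complex range can also be extended down to $m/2$.

\begin{theorem}\label{pairs}
Let $m/2<s<m<N$, $|S|=|S'|=s$ and $|S\cup S'|>m$. For every full-spark $A\in\R^{m\times N}$, and for almost every $A\in\C^{m\times N}$, tail minimization fails on a non-empty open cone in $H_S$ or in $H_{S'}$.
\end{theorem}

\begin{proof}
Choose $Y\subset S'\setminus S$ so that $U=S\cup Y$ has $m+1$ elements. For full-spark $A$ there is a unique $v\in\ker A$ with support $U$ whose first non-zero entry is $1$. It cannot satisfy \eqref{nsp} for both $S$ and $S'$. So Theorem \ref{equiv} settles the real case.

Now let $\K=\C$. For disjoint $T,I$ with $|T|\le s$, consider
\[
\Phi_{T,I}:\{h\in\C^m:A_T^*h=0\}\to\R^I,\qquad h\mapsto(|a_i^*h|^2)_{i\in I}.
\]
Rescaling the columns rescales the coordinates of this map. By the theorems of Sard and Fubini, almost every $A$ is full-spark and has $(1,\dots,1)$ as a regular value of every $\Phi_{T,I}$. We assume this.

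By duality, for each problem \eqref{tail} there is $h$ with $A_T^*h=0$ and $\|A^*h\|_\infty\le1$ such that every minimizer $z$ satisfies
\begin{equation}\label{kkt}
z_i=|z_i|\,a_i^*h\quad(i\notin T),\qquad h^*b=\|z_{T^c}\|_1 .
\end{equation}
Let $I=\{i:|a_i^*h|=1\}$. The difference of two minimizers gives real numbers $t_i$ with $\sum_{i\in I}t_ia_ia_i^*h\in\ran A_T$. This is a linear relation among the differentials at $h$ of the coordinates of $\Phi_{T,I}$, so $t=0$. Thus minimizers are unique, also for $T=\emptyset$, and therefore continuous in $b$.

Put $x^*=v_S$, $y=-v_Y$ and $b=Ax^*=Ay$. We claim that for almost every $A$ and each $T$ with $|T|\in\{0,s\}$, \emph{the minimizer $z$ of \eqref{tail} is $s$-sparse or its non-zero entries have distinct moduli.}

If $\supp z\subset U$, then $z=(1-t)x^*+ty$ for some $t\in\C$. The objective on this line is $|1-t|\,\|x^*_{T^c}\|_1+|t|\,\|y_{T^c}\|_1$, which attains its minimum at $t=0$ or $t=1$. By uniqueness, $z$ is $s$-sparse.

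So a counterexample has $z_j\ne0$ for some $j\notin U$, has $h^*b>0$, and has two non-zero entries of equal modulus. Fix $j$, these two indices, $T'=T\setminus\{j\}$ and $I=\supp z\setminus(T\cup\{j\})$. Fix also all columns except $a_j$; they determine $b$. We count real dimensions of semialgebraic sets.

The vector $h$ lies in $\Phi_{T',I}^{-1}(1,\dots,1)$, which has dimension $2m-2|T'|-|I|$ and is invariant under unimodular scalars. The condition $h^*b>0$ removes one dimension. Given $h$, by \eqref{kkt} the vector $z$ is determined by $z_{T'\cup\{j\}}$ and $(|z_i|)_{i\in I}$. These are $2|T'|+2+|I|$ parameters. The equality of two moduli confines them to a cone of codimension one, and $\|z_{T^c}\|_1=h^*b$ fixes the scale. Hence the pairs $(h,z)$ form a set of dimension at most $2m-1$. Since
\[
a_j=z_j^{-1}\Big(b-\sum_{i\ne j}z_ia_i\Big),
\]
the column $a_j$ lies in a null subset of $\C^m$. This proves the claim.

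Run the algorithm on $b$. As long as the iterates are not $s$-sparse, their leading sets are unique, and so are unchanged by small perturbations of $b$. Suppose some iterate is $s$-sparse. The first such iterate differs from at least one of $x^*$ and $y$, and runs on nearby data pass near it. Lemma \ref{trap} then gives failure near $x^*$ in $H_S$ or near $y$ in $H_{S'}$. Suppose instead that no iterate is $s$-sparse. Only finitely many sets $T$ exist, so the same is true for all data near $b$, and the algorithm fails in both planes.
\end{proof}

The word ``almost'' cannot be removed over $\C$, as the next result shows.

\begin{proposition}\label{complexBP}
Let $A\in\C^{m\times N}$ and $m/2<s<m<N$. If $N=m+1=2s$ and $\ker A$ is spanned by a vector with unimodular entries, then basis pursuit recovers almost every vector of every $s$-sparse plane. In all other cases it fails on a non-empty open cone in some $s$-sparse plane.
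\end{proposition}

\begin{proof}
In the first case let $v$ span the kernel and have unimodular entries. If $\supp x=S$, then
\[
\|x+tv\|_1\ge\|x\|_1+|t|\Big(s-\Big|\sum_{j\in S}\overline{\sgn x_j}\,v_j\Big|\Big).
\]
The bracket is positive unless all $s\ge2$ summands coincide, which happens on a null set.

Conversely, suppose that there is no cone of failure. If some $v\in\ker A$ had $\|v_S\|_1>\|v_{S^c}\|_1$ with $|S|=s$, then $\|x-v\|_1<\|x\|_1$ for all $x$ near $v_S$. So any $s$ entries of a kernel vector carry at most half of its norm. A non-zero kernel vector therefore has at least $2s$ non-zero entries, and they have equal moduli if there are exactly $2s$. Since $\spark(A)\le m+1\le2s$, the matrix is full-spark and $m+1=2s$.

Suppose $N\ge m+2$. Take kernel vectors $u,w$ supported in $\{1,\dots,m+2\}$, with $u_1=w_2=0$ and their other entries there unimodular. Put $\zeta_i=u_i/w_i$ for $i=3,4,5$; note that $m\ge3$. The kernel vector $u-\zeta_iw$ vanishes at $i$ and has modulus $1$ at the first coordinate. Hence $|\zeta_j-\zeta_i|=1$ for $j\ne i$. No three points of the unit circle have this property, so $N=m+1$.
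\end{proof}

\begin{remark}
Some lower bound on $s/m$ is needed in Theorem \ref{equiv}. Let $s=2$ and $S=\{1,2\}$. Choose $A\in\R^{42\times44}$ so that, for $x\in H_S$, the solutions of $Az=Ax$ are
\[
z_1=x_1-\alpha-\tfrac12\beta,\quad z_2=x_2-\alpha-\beta,\quad z_3=z_4=\tfrac1{10}\alpha+\tfrac14\beta,
\]
followed by twenty entries $0.085\alpha$ and twenty entries $0.055\beta$, with $\alpha,\beta\in\R$. If $x_1x_2\le0$, basis pursuit returns $x$. Otherwise we may assume $x_1,x_2>0$, and it returns $(\alpha,\beta)=(\min(x_1,x_2),0)$, so it fails. A leading set that meets $S$ gives $x$ at the next step. The only other possibility is $T_1=\{3,4\}$, which forces $|x_1-x_2|\le\frac1{10}\min(x_1,x_2)$. Then $x^2$ has $(\alpha,\beta)=(0,x_2)$, and $1\in T_2$. So tail minimization recovers all of $H_S$.
\end{remark}

\section{Failure in Random Tests}

The cones of Section 2 could be too thin for a random test to find. We now show that failure can be the typical outcome. In this section $A\in\R^{m\times N}$ has independent standard Gaussian entries, $m\to\infty$, and $m/N\to\delta\in(0,1)$. The signal $x$ is independent of $A$ and has support $S$, where $|S|=s<m$. We write
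\[
d=m-s,\quad \varepsilon=\frac dm,\quad \rho=\frac sm,\quad L=\log\frac Nm,\quad \Lambda=\log\frac Nd,
\]
and ``w.h.p.'' means with probability tending to $1$.

\begin{theorem}\label{random}
In each of the following cases, w.h.p.\ no iterate of the tail minimization algorithm equals $x$.
\begin{enumerate}
\item The non-zero entries of $x$ are independent copies of a random variable $X$, with $\E|X|<\infty$ and $\mathbb P(|X|\le t)=O(t^p)$ for some $p>1$. The sparsity satisfies $(1-\varepsilon_0)m\le s<m$, where $\varepsilon_0>0$ depends only on $\delta$ and the law of $X$.
\item The non-zero entries of $x$ are $\pm1$, $m/2\le s<m$, and $\delta\le\delta_0$, where $\delta_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

We use two inequalities of Gordon, in which $g$ is a standard Gaussian vector.
\begin{itemize}
\item[(G1)] Let $\Gamma$ be a standard Gaussian matrix with $n$ rows, and let $\mathcal C$ be a set of unit vectors with $\E\sup_{w\in\mathcal C}\langle g,w\rangle\le\sqrt{n-1}-t$, where $t>0$. Then $\ker\Gamma$ meets $\mathcal C$ with probability at most $e^{-t^2/2}$ \cite[Theorem 9.21]{FR}.
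\item[(G2)] If a norm on $\R^N$ satisfies $\|\cdot\|\le c\|\cdot\|_2$, then $\E\min_{\|h\|_2=1}\|A^\top h\|\ge\E\|g\|-c\sqrt m$ \cite{Go}.
\end{itemize}

Almost surely $A$ is full-spark and no non-zero vector $A^\top h$ has $m+1$ entries in $\{0,\pm1\}$. By \eqref{kkt}, all minimizers of \eqref{tail} are then supported in one set of at most $m$ indices. So the minimizer is unique and has at most $m$ non-zero entries. Also, almost surely $A_B^{-1}b$ has no zero entry whenever $|B|=m$ and $S\not\subset B$. Thus either $x^1=x$, or $x^1$ has exactly $m$ non-zero entries.

In the latter case let $B$, $\tau$ and $V$ be the support, the sign pattern and the $\ell_1$ norm of $x^1$. Let $\Delta$ be the open simplex of all vectors with this support, sign pattern and norm.

\begin{proposition}\label{law}
Fix $x$. The following hold on the event $x^1\ne x$.
\begin{enumerate}
\item Given $(B,\tau,V)$, the vector $x^1$ has a density on $\Delta$ proportional to $\|z-x\|_2^{-(m+1)}$.
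\item Given $x^1$, the variable $\dist(b,\ran A_{T_1})^2$ is stochastically dominated by
\[
\chi^2_{d+2}\cdot\Big(\|x^1_{T_1^c}\|_2^2+\tfrac1s\|x^1_{T_1^c}\|_1^2\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a candidate pair $(B,\tau)$ with $S\not\subset B$. Let $M$ have columns $\tau_ia_i$, $i\in B$, and let $z$ be the solution of $Az=b$ supported in $B$. The vector $u=(\tau_i(z_i-x_i))_{i\in B}$ satisfies $Mu=r$, where $r=\sum_{j\notin B}x_ja_j$. Define $h$ by $M^\top h=\one$. The pair $(B,\tau)$ is that of $x^1$ exactly when
\begin{equation}\label{opt}
|\langle a_j,h\rangle|\le1\quad(j\notin B),\qquad \tau_iz_i>0\quad(i\in B).
\end{equation}

Let $c=M\one/\sqrt m$, and let $M'$ be the restriction of $M$ to $\one^\perp$. These are an independent standard Gaussian vector and $m\times(m-1)$ matrix. Let $\nu$ be a unit normal to the range of $M'$. Let $\mathcal F$ be generated by $\langle c,\nu\rangle$ and the $\langle a_j,\nu\rangle$, $j\notin B$. Then $\mathcal F$ is independent of $M'$. Since $h=\sqrt m\,\nu/\langle c,\nu\rangle$, the first condition in \eqref{opt} is $\mathcal F$-measurable.

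Write $u=u_0\one/\sqrt m+u'$ with $u'\perp\one$. Then $u_0=\langle r,\nu\rangle/\langle c,\nu\rangle$ is $\mathcal F$-measurable, and hence so is $\sum_B\tau_iz_i$. Given $\mathcal F$ and $M'$, the vector $M'u'=r-u_0c$ is a centered isotropic Gaussian vector in $\nu^\perp$, with variance $\zeta^2=\|x_{B^c}\|_2^2+u_0^2$ in each direction. So $\beta=u'/\zeta$ is conditionally $N(0,W^{-1})$, where $W=M'^\top M'$.

The matrix $W$ is Wishart of size $m-1$ with $m$ degrees of freedom, so its density is proportional to $e^{-\operatorname{tr}W/2}$. Given $\mathcal F$, the joint density of $(W,\beta)$ is therefore proportional to
\[
(\det W)^{1/2}\exp\Big(-\tfrac12\operatorname{tr}\big[W(I+\beta\beta^\top)\big]\Big).
\]
In the variable $W$, this is an unnormalized Wishart density with $m+1$ degrees of freedom and covariance $\Sigma=(I+\beta\beta^\top)^{-1}$. Its integral is proportional to
\[
(\det\Sigma)^{(m+1)/2}=(1+\|\beta\|_2^2)^{-(m+1)/2}=\big(\|z-x\|_2/\zeta\big)^{-(m+1)}.
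\]
The second condition in \eqref{opt} restricts $z$ to $\Delta$. The resulting law depends on $\mathcal F$ only through $V$, which proves (1).

For (2), condition on $\mathcal F$ and $\beta$, and put $T=T_1$. Define $w^0\in\one^\perp$ by $w^0_i=|z_i|$ on $B\setminus T$ and $w^0_i=-\|z_{T^c}\|_1/s$ on $T$. Let $E$ consist of the vectors of $\one^\perp$ supported in $T$, so $\dim E=s-1$. For $w\in w^0+E$ we have $b-Mw\in\ran A_T$. Hence
\[
\dist(b,\ran A_T)^2\le\min_{w\in w^0+E}w^\top Ww .
\]
The right side is the residual sum of squares of a Gaussian regression with $m+1$ observations and $s-1$ regressors. It is distributed as $\chi^2_{d+2}\cdot\min_{w^0+E}w^\top\Sigma w$. The last factor is at most $\|w^0\|_2^2$, which gives (2).
\end{proof}

The first of three lemmas says that $x^1$ has many small entries.

\begin{lemma}\label{small}
For each $\kappa\ge1$ there is $C_\kappa$ with the following property. Let $m\ge10$ and $\|x\|_1\le\kappa m$. Condition on $(B,\tau,V)$ such that $\|z-x\|_2^2\ge m/\kappa$ on $\Delta$. If $1\le n\le m/C_\kappa$, then with probability at least $1-e^{-n/4}$, at least $n$ non-zero entries of $x^1$ have modulus below $C_\kappa nV/m^2$.
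\end{lemma}

\begin{proof}
Form $\lfloor m/2\rfloor$ disjoint pairs $\{i,j\}$ in $B$, and condition on the sums $|x^1_i|+|x^1_j|$. Call a pair good if its sum is at most $8V/m$ and $|x_i|+|x_j|\le8\kappa$. At least $\lfloor m/2\rfloor-m/4\ge m/5$ pairs are good.

Since $V\le\|x\|_1$, a good pair contributes at most $(16\kappa)^2$ to $\|z-x\|_2^2$. Condition further on all entries outside this pair. By Proposition \ref{law}, the density of $|x^1_i|$ on its interval varies by a factor of at most
\[
(1+256\kappa^3/m)^{(m+1)/2}\le e^{256\kappa^3}=:K.
\]
So for $t\le1$, the event $|x^1_i|<tV/m$ has conditional probability at least $t/(8K)$. The number of such entries therefore dominates a binomial variable of mean at least $mt/(40K)$. Take $C_\kappa=80K$ and $t=C_\kappa n/m$, and apply Chernoff's bound.
\end{proof}

The second lemma gives the barrier. Its hypothesis is a local form of the truncated null space property of \cite{WY}. Let $\mu_q$ be the sum of the $q$ smallest numbers $|x_j|$, $j\in S$.

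\begin{lemma}\label{barrier}
Let $1\le q\le s$, and consider the condition
\begin{equation}\label{local}
\|v_{I\cup S^c}\|_2\le\frac{\|v_{S^c}\|_1}{\sqrt{2q}}\quad\text{for all }v\in\ker A\text{ and }I\subset S\text{ with }|I|=q.
\end{equation}
\begin{enumerate}
\item Assume \eqref{local}. If $\sigma_s(x^k)<\mu_q$ and $x^k$ has a leading set $T$ with $|S\setminus T|\ge q$, then no iterate equals $x$.
\item If $\Lambda$ exceeds an absolute constant and $q\le d/(5\Lambda)$, then \eqref{local} fails with probability at most $\binom sq e^{-d/200}$. For $q=\lfloor d/(500\Lambda)\rfloor$ this is at most $e^{-d/1000}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that the run reaches $x$, and consider the path from $x^k$ to $x$ in Lemma \ref{path}. The points having a leading set with $|S\setminus T|\ge q$ form a closed non-empty subset. So do those having a leading set with $|S\setminus T|\le q$. These subsets cover the path, so they share a point $z$. Any two leading sets of $z$ are connected by exchanging tied indices one at a time. Hence $z$ has a leading set $T$ with $|S\setminus T|=q$.

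Put $v=z-x$, $I=S\setminus T$ and $J=T\setminus S$. By \eqref{local} and the Cauchy--Schwarz inequality, $\|v_I\|_1+\|v_J\|_1\le\|v_{S^c}\|_1$. Therefore
\[
\sigma_s(z)=\|x_I+v_I\|_1+\|v_{S^c}\|_1-\|v_J\|_1\ge\|x_I\|_1\ge\mu_q,
\]
contradicting Lemma \ref{path}.

(2) Fix $I$, and project the columns in $I\cup S^c$ onto $(\ran A_{S\setminus I})^\perp$. This gives a standard Gaussian matrix $\Gamma$ with $d+q$ rows. If \eqref{local} fails for $I$, then $\ker\Gamma$ meets the set $\mathcal C$ of unit vectors with $\|w_{S^c}\|_1\le\sqrt{2q}$. Put $\lambda=\sqrt{2\Lambda}$. For $w\in\mathcal C$,
\[
\langle g,w\rangle\le\lambda\sqrt{2q}+\Big(\|g_I\|_2^2+\sum_{i\notin S}(|g_i|-\lambda)_+^2\Big)^{1/2}.
\]
Since $\E(|g_i|-\lambda)_+^2\le2\lambda^{-3}e^{-\lambda^2/2}$, for large $\Lambda$ we get
\[
\E\sup_{w\in\mathcal C}\langle g,w\rangle\le\sqrt{4d/5}+\sqrt{d/(5\Lambda)+2d/\lambda^3}\le0.9\sqrt d .
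\]
Apply (G1) with $t=\sqrt d/10$, and sum over $I$. For the last assertion, use $\binom sq\le(eN/q)^q\le e^{2\Lambda q}\le e^{d/250}$.
\end{proof}

The third lemma says that near the spark $x^1$ is far from $x$.

\begin{lemma}\label{far}
There is $c=c(\delta)>0$ such that, if $\varepsilon\le c$, then w.h.p.\ at least $cm$ indices $j\in S$ satisfy $x^1_jx_j\le0$.
\end{lemma}

\begin{proof}
Let $\gamma=\min\{\frac1{100},\frac12(\frac1\delta-1)\}$ and $c=\gamma/36$. Fix $J\subset S^c$ with $|J|=\lfloor\gamma m\rfloor$. The space $\ker A\cap H_{S\cup J}$ is a uniformly distributed subspace of $H_{S\cup J}$ of dimension $|J|-d$. Let $v$ be the orthogonal projection of $\omega=\sgn x$ onto it. The law of $v$ is invariant under rotations of $H_{S\cup J}$ fixing $\omega$, and w.h.p.
\[
\|v\|_2^2=(1+o(1))\frac{s(|J|-d)}{s+|J|}\ge\frac{\gamma m}4,\qquad
\|v_J\|_2^2\le(\gamma+o(1))\|v\|_2^2 .
\]
By duality there is $\eta\perp\ker A$ with $\|\eta\|_\infty\le1$ and $\eta=\sgn x^1$ on $\supp x^1$. Then
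\[
\|v\|_2^2=\langle\omega-\eta,v\rangle\le\|\omega-\eta_S\|_2\|v\|_2+\sqrt{\gamma m}\,\|v_J\|_2 .
\]
Thus $\|\omega-\eta_S\|_2\ge\frac12\sqrt{\gamma m}-(\gamma+o(1))\sqrt m\ge\frac13\sqrt{\gamma m}$. The entries of $\omega-\eta_S$ are bounded by $2$ and vanish wherever $x^1_jx_j>0$. At least $\gamma m/36$ of them are non-zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}(1)]
Constants may depend on $\delta$ and the law of $X$. All statements below hold w.h.p. By Lemma \ref{far}, $x^1\ne x$, and every $z\in\Delta$ has $|z_j-x_j|\ge|x_j|$ at $cm$ indices of $S$. By the law of large numbers, the hypotheses of Lemma \ref{small} hold with a fixed $\kappa$. Taking $n=\max\{d,\lceil\log^2m\rceil\}$ gives
\begin{equation}\label{first}
\sigma_s(x^1)\le Cdn/m .
\end{equation}

Suppose first that $d<\log^2m$. Since $p>1$, a union bound and \eqref{first} give $\sigma_s(x^1)<\min_{j\in S}|x_j|$. If $x^{k+1}=x$, then $\|x_{T_k^c}\|_1\le\sigma_s(x^k)\le\sigma_s(x^1)$, so $T_k=S$. One of $S$ and $\supp x^k$ then contains the other. Hence the kernel vector $x^k-x$ has at most $m$ non-zero entries, and $x^k=x$. Going backwards gives $x^1=x$, a contradiction.

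Now suppose that $d\ge\log^2m$, and let $q=\lfloor d/(500\Lambda)\rfloor$. Then $q\to\infty$, and \eqref{local} holds. By Chernoff's bound, fewer than $q/2$ of the numbers $|x_j|$, $j\in S$, are below $c'(q/m)^{1/p}$. Therefore
\[
\mu_q\ge c''m(\varepsilon/\Lambda)^{1+1/p},\qquad\text{while}\qquad\sigma_s(x^1)\le C\varepsilon^2m .
\]
As $\Lambda=L+\log(1/\varepsilon)$ and $p>1$, we have $3\sigma_s(x^1)<\mu_q$ if $\varepsilon_0$ is small.

By Lemma \ref{barrier}, it remains to check that $|S\setminus T_1|\ge q$. Suppose not, and put $v=x^1-x$. Then $|T_1\setminus S|<q$, and \eqref{local} gives
\[
\|v_{S^c}\|_1\le\|v_{T_1\setminus S}\|_1+\sigma_s(x^1)\le\|v_{S^c}\|_1/\sqrt2+\sigma_s(x^1).
\]
Let $I$ consist of $q$ of the indices supplied by Lemma \ref{far}. Using \eqref{local} again,
\[
\mu_q\le\|v_I\|_1\le\frac{\|v_{S^c}\|_1}{\sqrt2}\le\frac{\sigma_s(x^1)}{\sqrt2-1}\le3\sigma_s(x^1),
\]
a contradiction.
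\end{proof}

For the second part we compare the barrier with the second iterate.

\begin{proof}[Proof of Theorem \ref{random}(2)]
By symmetry the signs of $x$ are irrelevant. By part (1) with $X=1$, we may assume that $\varepsilon$ is bounded below, so $d\to\infty$. Below, $L$ exceeds a large absolute constant, and all statements hold w.h.p.

Apply (G2) to the norm given by the average of the $m$ largest moduli, for which $c=m^{-1/2}$. Its Gaussian expectation is at least $t_\delta-o(1)$, where $\mathbb P(|g_1|>t_\delta)=\delta$, and $t_\delta\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$. The minimum in (G2) is $m^{-1/2}$-Lipschitz in $A$. Gaussian concentration therefore gives
\begin{equation}\label{inradius}
\|A^\top h\|_\infty\ge R\|h\|_2\quad\text{for all }h,\qquad R=1.4\sqrt L .
\end{equation}
By duality, every $r\in\R^m$ equals $Aw$ for some $w$ with $\|w\|_1\le\|r\|_2/R$. Consequently
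\begin{equation}\label{quot}
\|x^1\|_1\le\frac{\|b\|_2}R=(1+o(1))\frac{m\sqrt\rho}R,\qquad
\sigma_s(x^2)\le\frac{\dist(b,\ran A_{T_1})}R .
\end{equation}

If $\|A^\top h\|_\infty\le1$, then \eqref{inradius} and the operator norm bound $\|A_S\|^2\le5m$ give $\|A_S^\top h\|_2^2\le3m/L$. Applying this to the dual vectors \eqref{kkt} of the first two steps, we obtain
\begin{equation}\label{overlap}
|S\cap\supp x^1|\le3m/L,\qquad|S\cap\supp x^2|\le6m/L .
\end{equation}
So $x^1\ne x$, we have $\|z-x\|_2^2\ge|S\setminus B|\ge m/3$ on $\Delta$, and $x^2$ has a leading set that misses at least $m/3$ elements of $S$. Since $\mu_q=q$, it suffices by Lemma \ref{barrier} to find $q\le m/3$ that satisfies \eqref{local} and $\sigma_s(x^2)<q$.

Let $y_1,\dots,y_d$ be the $d$ smallest of the numbers $m|x^1_i|/V$, $i\in B$, and put
\[
\Theta^2=\rho\cdot\frac1d\sum_i y_i^2+\varepsilon\Big(\frac1d\sum_i y_i\Big)^2 .
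\]
The bracket in Proposition \ref{law}(2) equals $(V/m)^2\,d\,\Theta^2/\rho$. Together with \eqref{quot}, this yields
\begin{equation}\label{second}
\sigma_s(x^2)\le(1+o(1))\frac{d\,\Theta}{R^2}=(1+o(1))\frac{d\,\Theta}{1.96\,L}.
\end{equation}
Let $C_3$ be the constant of Lemma \ref{small} for $\kappa=3$. Fix an absolute $\varepsilon_1\in(0,\frac12)$ such that $600C_3t(1+\log(1/t))<1$ for $0<t\le\varepsilon_1$.

\medskip
\emph{Case $\varepsilon\le\varepsilon_1$.} Lemma \ref{small} with $n=d$ gives $\Theta\le C_3\varepsilon$. Since $\Lambda\le L(1+\log(1/\varepsilon))$, we get $\sigma_s(x^2)\le d/(600\Lambda)$. Take $q=\lfloor d/(500\Lambda)\rfloor$.

\medskip
\emph{Case $\varepsilon_1<\varepsilon\le1/2$.} We compare the law of $x^1$ with the uniform law on $\Delta$. By \eqref{quot} and \eqref{overlap}, we need only consider $(B,\tau,V)$ with $V\le m/\sqrt L$ and $|B\cap S|\le3m/L$.

For uniform $z\in\Delta$ we have $\E\|z\|_2^2=2V^2/(m+1)\le2m/L$. So $\|z-x_B\|_2^2\le14m/L$ on at least half of $\Delta$. Also
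\[
\|z-x\|_2^2=|S\setminus B|+\|z-x_B\|_2^2,\qquad|S\setminus B|\ge m/3 .
\]
By Proposition \ref{law}(1), the density of $x^1$ with respect to the uniform law is therefore at most $2(1+42/L)^{(m+1)/2}$.

Under the uniform law, the numbers $m|z_i|/V$ are distributed as $mY_i/\sum_jY_j$, with independent standard exponential $Y_i$. The $\varepsilon$-quantile of $Y_1$ is $t=\log(1/\rho)$, and the density of $Y_1$ decreases on $[0,t]$. So the population value of $\Theta^2$ is
\[
\rho\,\E[Y_1^2\mid Y_1<t]+\varepsilon\,\E[Y_1\mid Y_1<t]^2
\le t^2\Big(\frac\rho3+\frac\varepsilon4\Big)\le\frac7{24}\log^22<0.375^2 .
\]
Here we used that $(3+\rho)\log^2(1/\rho)$ decreases on $[\frac12,1]$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to the $Y_i$ and Chernoff's bound to their sum. They show that $\Theta>0.38$ has uniform probability at most $e^{-cm}$ for large $m$, with an absolute $c>0$. For large $L$ this outweighs the density bound. Hence $\Theta\le0.38$ also for $x^1$, and \eqref{second} gives
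\[
\sigma_s(x^2)\le0.195\,d/L .
\]

Take $q=\lfloor d/(5\Lambda)\rfloor$. For large $L$ we have $\Lambda\le L+\log(1/\varepsilon_1)\le1.01L$, so $q\ge0.197\,d/L>\sigma_s(x^2)$. Finally, $q\le m/L$ gives $\binom sq\le(eL)^{m/L}\le e^{d/400}$. So \eqref{local} holds by Lemma \ref{barrier}(2), and the proof is complete.
\end{proof}

\begin{remark}
Theorem \ref{random} is asymptotic and its constants are not optimized, so it does not conflict with the experiments of \cite{LLM} at $m=64$. Gaussian amplitudes have $p=1$ and are not covered. For them our barrier has order $\varepsilon^2m/\Lambda^2$, which falls short of \eqref{first} by logarithmic factors. We also do not know whether Theorem \ref{equiv} holds over $\C$, plane by plane, when $m/2<s\le2m/3$.
\end{remark}

\end{document}
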